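\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{\mathsf{T}}
\newcommand\ip[1]{\langle #1\rangle}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\MAX{\mathrm{MAX}}
\newcommand\cL{\mathcal{L}}
\newcommand\cR{\mathcal{R}}
\newcommand\lf{\mathsf{l}}
\newcommand\rt{\mathsf{r}}

\title{The cost of sharing attention heads among tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer can support $k$ selection tasks by devoting one head to each.
We determine what it costs to use fewer heads.
The tokens are vectors in $[m]^k$, and each task asks for the maximum of one coordinate over a long list of tokens.
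Value vectors have bounded precision, while attention logits and classifier weights are arbitrary real numbers.
For $H$ heads and $H+1$ tasks, the optimal value dimension per head is $\Theta(m^{1/(2H)})$, with constants independent of $H$ and $m$.
Linear classifiers attain this bound.
The lower bound holds against polynomials, kernel machines and neural networks, with no margin or Lipschitz assumption.
The same method extends the minimum/maximum lower bound of Hsu and Xu to non-linear classifiers, which they left open.
We also show that $H$ heads support any fixed number of tasks in dimension $O(m^{30/H})$.
Thus, once the tasks outnumber the heads, the optimal dimension is $m^{\Theta(1/H)}$, however many tasks there are.
\end{abstract}

\section{Introduction}

The usual argument for multi-head attention~\cite{vaswani} is division of labor: each head searches the input for something different, and each downstream predictor reads what it needs.
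Hsu and Xu~\cite{hsuxu} made this precise for one head and two tasks.
They proved that if linear classifiers can recover both the minimum and the maximum of a list from the output of one head, then its value vectors have high dimension or high precision.
Their bound allows arbitrary real logits and classifier weights.

This leaves two questions.
The first is whether the obstacle lies in the attention layer or only in the linear classifiers.
Hsu and Xu identify linearity as the main limitation of their theorem, and ask whether kernel machines or neural networks can avoid it.
The second is what happens with more heads and more tasks.
Division of labor suggests that $H$ heads facing $H+1$ tasks do no better than one head facing two, since some head must serve two tasks.

This article shows that the obstacle lies in the attention layer, and that division of labor gives the wrong prediction of its size.
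We consider lists of $n$ tokens from $[m]^k$, where task $\pi\in[k]$ is to report the largest $\pi$-th coordinate in the list.
For long lists and bounded value precision, the optimal value dimension per head is as follows.
\begin{center}
\begin{tabular}{ll}
number of tasks & dimension needed with $H$ heads\\ \hline
$k\le H$ & $O(1)$\\
$k=H+1$ & $\Theta(m^{1/(2H)})$\\
any fixed $k>H$ & $m^{\Theta(1/H)}$
\end{tabular}
\end{center}
The constants in the second row do not depend on $H$ or $m$.
The constants in the exponent in the third row do not depend on $H$ or $k$.
The upper bounds use linear classifiers.
The lower bounds hold for every classifier whose decisions oscillate slowly compared with the list length.

So, for every fixed $H$, a shortage of one head raises the dimension from a constant to a power of $m$, and non-linear post-processing recovers at most a constant factor.
On the other hand, heads can cooperate to make that power small: $O(1/\epsilon)$ heads support any fixed number of tasks in dimension $O(m^\epsilon)$.

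\subsection{Related works}

The closest work is that of Hsu and Xu~\cite{hsuxu}.
We adopt their way of measuring resources and use their lemma on approximately triangular configurations of integer vectors.
Their minimum/maximum bounds concern one head, followed by a linear classifier or, in their Proposition~2, a Lipschitz one.

Yu et al.~\cite{yu} separate $H$ from $H+1$ heads for approximating functions of several minima over a real domain; see also~\cite{infoflow} for order statistics.
They find two inputs with nearly equal attention outputs, which a small network with bounded weights cannot distinguish.
Such an argument does not apply when weights are unrestricted.
Our constructions show that the answer also changes, since the cost of a missing head then decays with $H$.

Tesfaye et al.~\cite{tesfaye} separate one head from two under linear post-processing.
Parity separates $H$ heads from $H+1$ in that setting~\cite{hsuxu,rajaraman}, and parity lower bounds are known for polynomial, rational and ReLU post-processing~\cite{hsuxu,hsu,ksw}.
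For fixed-size transformers with an output network that must handle all input lengths, van Doornmalen et al.~\cite{order} separate one head from two.
They also report a separation for every $H$ by Steifer and Naskr\k{e}cki~\cite{steifer}, based on comparing one count with a power of another.
These results decide whether a single function is computable with $H$ heads.
Our tasks are all computable with one head of large dimension, and we determine the rate at which heads and dimension can be exchanged.

Lower bounds on the latent dimension of sum pooling~\cite{wagstaff} are similar in aim.
They rely on continuity over a real domain and grow with the list length.
Our domains are finite, and our classifiers need not be continuous.

\subsection{Proof techniques}

The lower bound has two ingredients.
The first removes the non-linearity.
The output of a layer depends on the input only through a sum of token embeddings, and varying the multiplicities of a few tokens traces out a grid of such sums.
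If the embedding of a new maximum is a combination of the embeddings of smaller tokens with small coefficients, then inserting it merely shifts this grid.
A classifier that separates a grid from a shift of itself must oscillate many times.
Hence some coefficient is large, which yields a linear functional that singles out the new maximum.
The tokens spanning the grid form a barycentric spanner~\cite{awerbuch}.

The second ingredient removes the attention weights.
Each token has only $H$ weights, so among the constraints that the $k$ tasks place on them, those from some $H$ tasks nearly imply the rest.
We select these by maximizing a determinant, as in quantitative Helly theorems~\cite{bkp}.
The determinants do not involve the weights, and they are linear in the tensor product of the token's $H$ value vectors.
This is an integer vector of dimension $(d+1)^H$.
Two applications of the lemma of Hsu and Xu to these vectors bound the number of tokens.

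In the constructions, a task is read from a small difference between the outputs of several heads, in the spirit of approximate bilinear algorithms~\cite{bini}.
For $H+1$ tasks, the heads form a chain, and each head stores two of the $2H$ digits of one number.
For arbitrary $k$, each new head superposes all the quantities still needed, at widely separated scales.
Reading one of them requires cancelling the larger ones.
We arrange for the quantities to be cancelled to involve fewer digits than those being read.
A random routing of the digits leaves only an $O(1/H)$ fraction of them in any one quantity, and these are stored in the value vectors.

\section{Preliminaries}

\paragraph{Attention.}
Let $\Omega$ be a finite token domain and let $\#$ be a separate query token.
An \emph{attention head} of value dimension $d$ assigns a weight $\alpha_x>0$ and a value $v_x\in\R^d$ to each $x\in\Omega$, and a weight $\alpha_\#\ge0$ and a value $v_\#\in\R^d$ to the query token.
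On input $(x^1,\dots,x^n)\in\Omega^n$ it outputs
\begin{equation}\label{eq:head}
\frac{\alpha_\#v_\#+\sum_{j=1}^n\alpha_{x^j}v_{x^j}}{\alpha_\#+\sum_{j=1}^n\alpha_{x^j}} .
\end{equation}
The weights are the exponentials of the query/key inner products, and are unrestricted.
An \emph{$H$-head layer} concatenates the outputs of $H$ heads, whose parameters carry a superscript $(h)$.

Hsu and Xu add the outputs of the heads and take $\alpha_\#=0$.
Our lower bounds cover that model, and concatenation can be simulated by addition in dimension $Hd$.
Our constructions let the query token attend to itself ($\alpha_\#>0$), as in~\cite{bert,rajaraman}.
Appendix~\ref{app:noself} gives a version with $\alpha_\#=0$.

\paragraph{Value precision.}
Suppose that every $v^{(h)}_x$ with $x\in\Omega$ has entries in $2^{-p}\Z$ and Euclidean norm at most $\ell$, where $\ell\ge2^{-p}$.
We then say that the layer has \emph{value precision} $\kappa:=1+p+\log_2\ell$.
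Note that $\kappa\ge1$.

\paragraph{Classifiers and oscillation.}
A \emph{classifier} for an $H$-head layer consists of arbitrary score functions $g_1,\dots,g_m\colon\R^{Hd}\to\R$.
It returns the label with the strictly largest score, and a tie counts as an error.
It is \emph{linear} if the scores are linear.

A function on an interval \emph{changes at most $B$ times} if the interval can be partitioned into at most $B+1$ subintervals, possibly single points, on each of which the function is constant.
A \emph{curve of degree $H$} is a map $\gamma=P/Q$ from an interval to $\R^{Hd}$, where $Q$ and the entries of $P$ are polynomials of degree at most $H$, and $Q$ is positive on the interval.
For an integer $B\ge1$, a classifier has \emph{oscillation at most $B$} if, for all labels $t,t'$ and all such curves, the indicator of $g_t\circ\gamma>g_{t'}\circ\gamma$ changes at most $B$ times.
The following bounds are standard, and are proved in Appendix~\ref{app:osc}.

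\begin{proposition}\label{prop:osc}
For all real values of the classifier's parameters, the oscillation is at most
\begin{enumerate}
\item $2DH$, if the scores are polynomials of degree $D\ge1$;
\item $(2H+1)(wH+1)^c$, if they are the outputs of a ReLU network with $c$ hidden layers of width $w$;
\item $2s$, if $H=1$ and they are linear combinations of $s$ Gaussian kernels of a common bandwidth;
\item a finite number depending only on $H$ and the architecture, for any feed-forward architecture built from arithmetic operations, comparisons, square roots and exponentials.
\end{enumerate}
\end{proposition}

\paragraph{Coordinate-wise maxima.}
A layer on $\Omega=[m]^k$ and $k$ classifiers \emph{solve $\MAX(k,m,n)$} if, for every $(x^1,\dots,x^n)\in\Omega^n$ and $\pi\in[k]$, the $\pi$-th classifier maps the output of the layer to $\max_j x^j_\pi$.
Finding the top token under each of $k$ arbitrary rankings of an $m$-token vocabulary is a special case: identify each token with its vector of ranks.

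\section{Main results}

\subsection{Lower bounds against non-linear classifiers}

\begin{theorem}\label{thm:lb}
Fix integers $k>H\ge1$ and $m\ge2$.
Suppose that $\MAX(k,m,n)$ is solved by
\begin{itemize}
\item an $H$-head layer with value dimension $d$ and value precision $\kappa$, and
\item classifiers of oscillation at most $B$,
\end{itemize}
where $n\ge4m^2\max\{m,B\}$. Then
\[
(d+1)^H(1+H\kappa)\ \ge\ \Bigl(\frac m{H+1}\Bigr)^{\frac{k-H}{k-H+1}} .
\]
\end{theorem}

The exponent on the right is at least $1/2$, and $(H+1)^{1/H}\le2$.
So the theorem implies
\begin{equation}\label{eq:simple}
d+1\ \ge\ \frac{m^{1/(2H)}}{3\kappa^{1/H}} .
\end{equation}
The classifiers affect only the required list length.
For shorter lists, the theorem can be applied to a smaller alphabet.
For example, if $H$ is fixed, $m=n^{\Omega(1)}$, and the classifiers are ReLU networks of fixed depth, then one of $d$, $\kappa$ and the network width is $n^{\Omega(1)}$.

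The same method applies to the original problem of Hsu and Xu.

\begin{theorem}\label{thm:minmax}
Consider one head on $\Omega=[M]$ with $\alpha_\#=0$, value dimension $d$ and value precision $\kappa$.
Suppose that two classifiers of oscillation at most $B$ compute, from its output, the minimum and the maximum of every list in $[M]^n$. Then
\[
(d+1)(1+\kappa)\ge\sqrt M\qquad\text{or}\qquad16(d+1)^2B>n .
\]
\end{theorem}

Thus, if $M\ge n$ and $d,\kappa$ are polylogarithmic in $n$, then the degree of a polynomial, the number of Gaussian kernels, or the width of a one-hidden-layer ReLU network must be nearly linear in $n$.
Both theorems are proved in Section~\ref{sec:lb}.

\subsection{Supporting more tasks than heads}

\begin{theorem}\label{thm:chain}
For all $H,n\ge1$ and $m\ge2$, the problem $\MAX(H+1,m,n)$ is solved by an $H$-head layer and linear classifiers, with
\[
d=2\bigl\lceil(2m)^{1/(2H)}\bigr\rceil+1 .
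\]
Every value vector lies in $\{0,1\}^d$ and has at most three ones.
\end{theorem}

Here $\kappa\le2$ and $d\le6m^{1/(2H)}$, while \eqref{eq:simple} gives $d+1\ge m^{1/(2H)}/6$ at this precision.
The two bounds therefore agree up to an absolute constant for all $H$ and $m$.
Once $H\ge\frac12\log_2(2m)$, heads of dimension five support more tasks than there are heads.

\begin{theorem}\label{thm:many}
For all $H,n\ge1$ and $k,m\ge2$, the problem $\MAX(k,m,n)$ is solved by an $H$-head layer and linear classifiers, with
\[
d\le k^{O(H2^H)}\cdot m^{30/H} .
\]
Every value vector lies in $\{0,1\}^d$ and has at most $k^{2^{H-1}}+1$ ones.
\end{theorem}

For fixed $k>H$, the optimal exponent of $m$ is thus between $\frac1H\cdot\frac{k-H}{k-H+1}$ and $\frac{30}H$.
Theorems~\ref{thm:chain} and~\ref{thm:many} are proved in Section~\ref{sec:ub}.

\section{Proofs of Theorems~\ref{thm:lb} and~\ref{thm:minmax}}\label{sec:lb}

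\subsection{Additive representation}

For each token $x$ and head $h$, let $\hat v^{(h)}_x:=(2^pv^{(h)}_x,1)\in\Z^{d+1}$.
This vector is non-zero and has Euclidean norm at most $2^\kappa$.
Define
\begin{equation}\label{eq:u}
u_x:=\bigl(1,\ \alpha^{(1)}_x\hat v^{(1)}_x,\ \dots,\ \alpha^{(H)}_x\hat v^{(H)}_x\bigr)\in\R^r,\qquad r:=H(d+1)+1 .
\end{equation}
By \eqref{eq:head}, the output of the layer is a function of $\sum_ju_{x^j}$.
For Theorem~\ref{thm:minmax}, where $H=1$ and $\alpha_\#=0$, we use instead
\begin{equation}\label{eq:uone}
u_x:=\alpha_x\hat v_x\in\R^r,\qquad r:=d+1 .
\end{equation}
In that case the output is a function of $\sum_ju_{x^j}$ that is invariant under positive scaling.

We need one result from~\cite{hsuxu}. It is their Lemma~6 with $\epsilon=1/(2R)$.

\begin{lemma}[Hsu and Xu]\label{lem:tri}
Let $\omega_1,\dots,\omega_N\in\Z^R$ be non-zero and have Euclidean norm at most $2^b$.
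Suppose that for each $i\ge2$ there is a linear functional $\varphi_i$ with $\varphi_i(\omega_i)\ne0$ and $|\varphi_i(\omega_j)|\le|\varphi_i(\omega_i)|/(2R)$ for all $j<i$.
Then $N\le R(1+b)$.
\end{lemma}

\subsection{Linear constraints implied by a non-linear classifier}

We first show that two interleaved grids are hard to separate.

\begin{lemma}\label{lem:grid}
Let an interval $I$ be partitioned into intervals $I_1,\dots,I_q$.
Let $\phi\colon I^s\to\{0,1\}$ change at most $B$ times on every axis-parallel line.
Suppose that each of the sets $G_1,\dots,G_s,G'_1,\dots,G'_s\subseteq I$ meets every $I_a$.
If $\phi=1$ on $\prod_iG_i$ and $\phi=0$ on $\prod_iG'_i$, then $q\le sB$.
\end{lemma}

\begin{proof}
Fix points $c_i(a)\in G_i\cap I_a$ and $c'_i(a)\in G'_i\cap I_a$.
Draw $a_1,\dots,a_s\in[q]$ independently and uniformly.
Move from $(c_i(a_i))_i$ to $(c'_i(a_i))_i$ one coordinate at a time.
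The value of $\phi$ changes at some step.
Given all the indices other than $a_i$, step $i$ takes place on a fixed axis-parallel line, within $I_{a_i}$.
On that line, $\phi$ is non-constant on at most $B$ of the $q$ intervals.
A union bound gives $1\le sB/q$.
\end{proof}

The next lemma is the only place where the oscillation is used.
It holds for both \eqref{eq:u} and \eqref{eq:uone}.

\begin{lemma}\label{lem:lin}
Let $Y\subseteq\Omega$, $x\in\Omega$ and $x'\in Y$.
Suppose that a classifier of oscillation at most $B$ returns $t$ on all inputs in $\{x\}\times Y^{n-1}$, and returns $t'\ne t$ on all inputs in $\{x'\}\times Y^{n-1}$.
Let $q$ be an integer with $rB\le q\le n/(8r)$.
Then there is $\lambda\in\R^r$ with
\[
\ip{\lambda,u_x}>q\qquad\text{and}\qquad|\ip{\lambda,u_y}|\le1\quad\text{for all }y\in Y .
\]
\end{lemma}

\begin{proof}
Let $U$ be the span of $\{u_y:y\in Y\}$.
If $u_x\notin U$, take a suitable $\lambda$ orthogonal to $U$.
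Otherwise, choose $y_1,\dots,y_s\in Y$ so that $u_{y_1},\dots,u_{y_s}$ is a basis of $U$ of maximum volume.
By Cramer's rule, every $u_y$ with $y\in Y$ has coordinates in $[-1,1]$ in this basis.
Write $u_x=\sum_i\tau_iu_{y_i}$.
If some $|\tau_i|>q$, then the $i$-th coordinate functional or its negative, extended to $\R^r$, is the required $\lambda$.
So suppose that $|\tau_i|\le q$ for all $i$. We derive a contradiction.

Partition $I:=[4q,6q)$ into $q$ half-open intervals of length two.
For $c\in I^{s-1}$, put $c_s:=n-\sum_{i<s}c_i$, so that $c_s\ge8rq-6q(r-1)\ge4q$.
Let $z(c)$ be the output of the layer when each $y_i$ is given the real multiplicity $c_i$ in \eqref{eq:head}.
Let $\phi(c)$ be the indicator of $g_t(z(c))>g_{t'}(z(c))$.
Along a line in $I^{s-1}$, each head has an affine numerator and a positive affine denominator.
Over a common denominator, $z$ is a curve of degree $H$.
So $\phi$ changes at most $B$ times on each axis-parallel line.

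Let $\beta:=n/(n-1+\sum_i\tau_i)$.
Since $|\sum_i\tau_i|\le rq\le n/8$ and $n\ge8$, we have $0<\beta\le4/3$.
Hence each set $G_i:=\beta(\tau_i+\Z)\cap I$ meets all $q$ intervals.
For $c\in\prod_{i<s}G_i$, define $\zeta_i:=c_i/\beta-\tau_i$ for $i\in[s]$.
These numbers are positive, they sum to $n-1$, and the first $s-1$ are integers.
So all of them are integers.
The list consisting of $x$ and $\zeta_i$ copies of each $y_i$ has embedding sum
\[
\sum_i(\tau_i+\zeta_i)u_{y_i}=\beta^{-1}\sum_ic_iu_{y_i} .
\]
Under \eqref{eq:u}, the first coordinate of $u_x$ shows that $\sum_i\tau_i=1$, so $\beta=1$.
Under \eqref{eq:uone}, the factor $\beta^{-1}$ does not affect the output.
In both cases the layer outputs $z(c)$ on this list, so $\phi(c)=1$.

The coordinates of $u_{x'}$ are also at most $q$ in absolute value.
The same argument for $x'$ gives sets $G'_i$ with $\phi=0$ on $\prod_{i<s}G'_i$.
Lemma~\ref{lem:grid} now gives $q\le(s-1)B<rB$, a contradiction.
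(If $s=1$, the two grids are the same single point, and the contradiction is immediate.)
\end{proof}

With this lemma, the argument of Hsu and Xu for one head goes through.

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
Use \eqref{eq:uone}, assume $n\ge16r^2B$, and let $q:=2rB$.
By the Erd\H{o}s--Szekeres theorem~\cite{es}, there is an increasing or decreasing sequence of tokens $x_1,\dots,x_N$ with $N\ge\sqrt M$ and $\alpha_{x_1}\ge\dots\ge\alpha_{x_N}$.
For $i\ge2$, apply Lemma~\ref{lem:lin} with $x=x_i$, $x'=x_{i-1}$ and $Y=\{x_1,\dots,x_{i-1}\}$.
Use the maximum classifier if the tokens increase, and the minimum classifier if they decrease.
The resulting $\lambda_i$ satisfies, for $j<i$,
\[
|\ip{\lambda_i,\hat v_{x_j}}|\le\frac1{\alpha_{x_j}}\le\frac1{\alpha_{x_i}}<\frac{\ip{\lambda_i,\hat v_{x_i}}}{2r} .
\]
Lemma~\ref{lem:tri} gives $N\le r(1+\kappa)$.
\end{proof}

\subsection{Eliminating the attention weights}

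We now work in the setting of Theorem~\ref{thm:lb}, with the embeddings \eqref{eq:u}. Put
\[
R:=(d+1)^H,\qquad N:=R(1+H\kappa),\qquad q:=m\max\{m,B\} .
\]
If $N>m/2$, then $N\ge\max\{1,m/(H+1)\}$ and the theorem holds.
So assume $N\le m/2$.
Then $r\le(H+1)R\le N\le m/2$, and therefore
\begin{equation}\label{eq:q}
rB\le q\le\frac n{8r}\qquad\text{and}\qquad q\ge4(H+1)^2R^2 .
\end{equation}

For each task $\pi$ and each token $x$ with $x_\pi\ge2$, apply Lemma~\ref{lem:lin} to the $\pi$-th classifier, with $Y=\{y:y_\pi<x_\pi\}$ and any $x'$ such that $x'_\pi=x_\pi-1$.
This gives $\lambda_{\pi,x}\in\R^r$ with
\begin{equation}\label{eq:cert}
\ip{\lambda_{\pi,x},u_x}>q\qquad\text{and}\qquad|\ip{\lambda_{\pi,x},u_y}|\le1\quad\text{whenever }y_\pi<x_\pi .
\end{equation}
Let $e_0:=(1,0,\dots,0)\in\R^r$.
Let $P_0$ consist of $e_0$ and positive multiples of the other coordinate vectors, small enough that $|\ip{\lambda,u_y}|\le1$ for all $\lambda\in P_0$ and $y\in\Omega$.
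For a token $x$ and a set of tasks $S\subseteq[k]$, define
\[
P(S,x):=P_0\cup\{\lambda_{\pi,y}:\pi\in S,\ y_\pi>x_\pi\} .
\]
This set depends on $x$ only through $(x_\pi)_{\pi\in S}$.
Each of its members satisfies $|\ip{\lambda,u_x}|\le1$.

Let $V_x$ be the $r\times(H+1)$ block-diagonal matrix whose blocks are the column vectors $1,\hat v^{(1)}_x,\dots,\hat v^{(H)}_x$.
It has rank $H+1$, and $u_x=V_x(1,\alpha^{(1)}_x,\dots,\alpha^{(H)}_x)^\T$.
For $\lambda_0,\dots,\lambda_H\in\R^r$, consider
\[
D_x(\lambda_0,\dots,\lambda_H):=\det\bigl([\lambda_0\mid\dots\mid\lambda_H]^\T V_x\bigr) .
\]
This determinant is multilinear in $\hat v^{(1)}_x,\dots,\hat v^{(H)}_x$.
So it is a linear functional, determined by $\lambda_0,\dots,\lambda_H$, of
\[
\omega_x:=\hat v^{(1)}_x\otimes\dots\otimes\hat v^{(H)}_x\in\Z^R .
\]
The vector $\omega_x$ is non-zero and has Euclidean norm at most $2^{H\kappa}$.
For a finite set $P\supseteq P_0$, define
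\[
\norm{\omega_x}_P:=\max_{\lambda_0,\dots,\lambda_H\in P}|D_x(\lambda_0,\dots,\lambda_H)| .
\]
This quantity is monotone in $P$, and it is positive because $P_0$ spans $\R^r$.
Applying Lemma~\ref{lem:tri} to the functionals that attain these maxima gives the following.

\begin{lemma}\label{lem:chainbound}
Let $x^1,\dots,x^L$ be tokens.
Suppose that for each $i\ge2$ there is a finite $P\supseteq P_0$ with $\norm{\omega_{x^j}}_P\le\norm{\omega_{x^i}}_P/(2R)$ for all $j<i$.
Then $L\le N$.
\end{lemma}

The next lemma says that, for each token, the constraints from $H$ tasks account for nearly all of the maximum, whereas one violated constraint increases it greatly.

\begin{lemma}\label{lem:helly}
For each token $x$ there is $S_x\subseteq[k]$ with $|S_x|=H$ such that $P:=P(S_x,x)$ satisfies
\begin{enumerate}
\item[(a)] $\norm{\omega_x}_{P([k],x)}\le(H+1)\norm{\omega_x}_P$;
\item[(b)] $\norm{\omega_x}_{P\cup\{\mu\}}\ge\frac q{H+1}\norm{\omega_x}_P$ whenever $\ip{\mu,u_x}>q$.
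\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_0,\dots,\lambda_H\in P([k],x)$ attain $\norm{\omega_x}_{P([k],x)}$.
Index the columns of $[\lambda_0\mid\dots\mid\lambda_H]^\T V_x$ by $0,\dots,H$.
For each $h\ge1$, add $\alpha^{(h)}_x$ times column $h$ to column $0$.
The determinant is unchanged, and column $0$ now has entries $\ip{\lambda_i,u_x}\in[-1,1]$.
Expanding along this column shows that some $H\times H$ minor on columns $1,\dots,H$ has absolute value at least $\norm{\omega_x}_{P([k],x)}/(H+1)$.
Since $e_0^\T V_x=(1,0,\dots,0)$, this minor is the value of $D_x$ on $e_0$ and $H$ of the $\lambda_i$.
Those $H$ vectors come from $P_0$ and from at most $H$ tasks.
Any set $S_x$ of $H$ tasks containing these satisfies (a).

For (b), let $\lambda_0,\dots,\lambda_H\in P$ now attain $\norm{\omega_x}_P$.
The vectors $V_x^\T\lambda_i$ form a basis of $\R^{H+1}$, so we can write $V_x^\T\mu=\sum_ic_iV_x^\T\lambda_i$.
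Since $u_x$ is in the column space of $V_x$,
\[
q<\ip{\mu,u_x}=\sum_ic_i\ip{\lambda_i,u_x}\le\sum_i|c_i| .
\]
Hence $|c_i|>q/(H+1)$ for some $i$.
Replacing $\lambda_i$ by $\mu$ multiplies the determinant by $c_i$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Group the tokens according to the set $S_x$ and the coordinates $(x_\pi)_{\pi\in S_x}$.
There are at most $\binom kHm^H$ groups.
Fix one of them.
Its tokens share the same $S:=S_x$ and the same $P:=P(S,x)$.

Split the group into classes greedily.
Take a remaining token $x$ with the smallest $\norm{\omega_x}_P$, form a class from all remaining $y$ with $\norm{\omega_y}_P<2R\norm{\omega_x}_P$, and repeat.
Lemma~\ref{lem:chainbound} applies to the tokens that start the classes, so there are at most $N$ classes.

Fix a class and a task $\pi\notin S$.
Let $x,y$ be tokens of the class with $y_\pi<x_\pi$, and let $P':=P\cup\{\lambda_{\pi,x}\}$.
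Then $P'\subseteq P([k],y)$.
Using in turn Lemma~\ref{lem:helly}(a) for $y$, the definition of a class, Lemma~\ref{lem:helly}(b) for $x$ with \eqref{eq:cert}, and \eqref{eq:q}, we get
\[
\norm{\omega_y}_{P'}\le(H+1)\norm{\omega_y}_P\le2R(H+1)\norm{\omega_x}_P
\le\frac{2R(H+1)^2}q\norm{\omega_x}_{P'}\le\frac{\norm{\omega_x}_{P'}}{2R} .
\]
The set $P'$ does not depend on $y$.
So Lemma~\ref{lem:chainbound} applies to any sequence in the class with increasing $\pi$-th coordinates.
This coordinate therefore takes at most $N$ values on the class.

Each class thus has at most $N^{k-H}$ tokens.
Counting all tokens gives
\[
m^k\le\binom kHm^HN^{k-H+1} .
\]
Since $\binom kH=\prod_{i=1}^{k-H}\frac{H+i}i\le(H+1)^{k-H}$, the theorem follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:chain} and~\ref{thm:many}}\label{sec:ub}

\subsection{Realizing sums of exponentials with attention heads}

Let $\Omega=[m]^k$ and $K:=4n$.
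The order of magnitude of $\sum_jK^{x^j_\pi}$ determines $\max_jx^j_\pi$.
Our goal is to produce all $k$ of these sums from $H$ heads.

A \emph{term} is a pair $(h,e)$, where $h$ is the index of a head and $e\colon\Omega\to\Z$ is a function, called its \emph{exponent}.
Its \emph{size} is the number of values that $e$ takes.
A finite family of terms is \emph{sufficient} if, for every $\delta>0$, there are functions $a_h\colon\Omega\to(0,\infty)$, one per head, with the following property.
Each function $x\mapsto K^{x_\pi}$ is uniformly within $\delta$ of a linear combination, with constant real coefficients, of the functions $a_hK^e$ for $(h,e)$ in the family.

\begin{lemma}\label{lem:realize}
Suppose that a sufficient family uses heads $1,\dots,H$, and that each head has at most $N$ terms, of total size at most $d-1$.
Then $\MAX(k,m,n)$ is solved by linear classifiers and an $H$-head layer whose values lie in $\{0,1\}^d$ and have at most $N+1$ ones.
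\end{lemma}

\begin{proof}
Let $w_h(x)\in\{0,1\}^{d-1}$ concatenate one-hot encodings of $e(x)$ over the terms $(h,e)$, padded with zeros.
Each $K^{e(x)}$ is a linear function of $w_h(x)$.
Taking $\delta=1$, we obtain positive functions $a_h$ and vectors $\theta_{\pi,h}$ such that
\begin{equation}\label{eq:y}
y_\pi(x):=\sum_{h=1}^Ha_h(x)\ip{\theta_{\pi,h},w_h(x)}\in\Bigl(\tfrac12K^{x_\pi},\ \tfrac32K^{x_\pi}\Bigr)
\quad\text{for all }x,\pi .
\end{equation}
On an input with $\max_jx^j_\pi=t$, the sum $Y_\pi:=\sum_jy_\pi(x^j)$ lies between $\frac12K^t$ and $\frac32nK^t=\frac38K^{t+1}$.
So $t$ is the unique maximizer over $s\in[m]$ of the score
\begin{equation}\label{eq:score}
\sum_{i=1}^s\Bigl(Y_\pi-\tfrac25K^i\Bigr) .
\end{equation}

For $\eta>0$, set $\alpha^{(h)}_x:=\eta a_h(x)$, $v^{(h)}_x:=(w_h(x),1)$, $\alpha^{(h)}_\#:=1$ and $v^{(h)}_\#:=(0,1)$.
Head $h$ outputs $(z_h,1)$, where
\[
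\frac{z_h}\eta=\frac{\sum_ja_h(x^j)w_h(x^j)}{1+\eta\sum_ja_h(x^j)} .
\]
Thus $\eta^{-1}\sum_h\ip{\theta_{\pi,h},z_h}\to Y_\pi$ as $\eta\to0$.
Substitute this expression for $Y_\pi$ in \eqref{eq:score}, and use the constant output coordinate for the offsets.
The scores are then linear.
There are finitely many inputs, so the classifiers are correct for small enough $\eta$.
\end{proof}

For $k\le H$, the terms $(\pi,0)$ with $a_\pi(x)=K^{x_\pi}$ give $d=2$.

\subsection{A chain of heads for one extra task}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $b:=\lceil(2m)^{1/(2H)}\rceil$.
The integer $x_{H+1}-x_1+m$ lies in $[1,2m-1]$.
Its base-$b$ expansion gives
\[
x_{H+1}-x_1+m=e_1(x)+\dots+e_{2H}(x),\qquad e_i(x)\in b^{i-1}\cdot\{0,\dots,b-1\} .
\]
Give head $h$ the two terms $(h,-e_{2h-1})$ and $(h,e_{2h})$, each of size at most $b$.
For $\epsilon>0$, define
\[
a_1:=K^{x_1+e_1},\qquad a_h:=K^{e_{2h-1}}\bigl(a_{h-1}K^{e_{2h-2}}+\epsilon K^{x_h}\bigr)\quad\text{for }2\le h\le H .
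\]
The first $H$ tasks are represented exactly:
\[
K^{x_1}=a_1K^{-e_1},\qquad K^{x_h}=\epsilon^{-1}\bigl(a_hK^{-e_{2h-1}}-a_{h-1}K^{e_{2h-2}}\bigr)\quad\text{for }2\le h\le H .
\]
As $\epsilon\to0$, we also have $K^{-m}a_HK^{e_{2H}}\to K^{x_1+e_1+\dots+e_{2H}-m}=K^{x_{H+1}}$.
So the family is sufficient, and Lemma~\ref{lem:realize} applies.
\end{proof}

\subsection{Superposing terms in one head}

The next lemma spends one head to replace a sufficient family by another.

\begin{lemma}\label{lem:super}
Let $(h_1,e_1),\dots,(h_N,e_N)$ be a sufficient family using heads $1,\dots,s$.
Split each exponent in any way as $e_i=e'_i+e''_i$, with $e'_i,e''_i\colon\Omega\to\Z$.
Then the following family is sufficient:
\[
(s+1,\,e'_i)\quad\text{for }1\le i\le N,\qquad\qquad(h_j,\,e'_i+e''_j)\quad\text{for }1\le j<i\le N .
\]
\end{lemma}

\begin{proof}
Given $\delta$, fix $a_1,\dots,a_s$ and linear combinations of the old terms that achieve error $\delta/2$.
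For $\epsilon>0$, let $a_{s+1}:=\sum_{j=1}^N\epsilon^ja_{h_j}K^{e''_j}$, which is positive.
For each $i$,
\[
\epsilon^{-i}\Bigl(a_{s+1}K^{e'_i}-\sum_{j<i}\epsilon^ja_{h_j}K^{e'_i+e''_j}\Bigr)
=a_{h_i}K^{e_i}+\sum_{j>i}\epsilon^{j-i}a_{h_j}K^{e'_i+e''_j} .
\]
The left side is a linear combination of the new terms.
The right side tends to the $i$-th old term as $\epsilon\to0$.
For small enough $\epsilon$, substituting these expressions adds at most $\delta/2$ to the error.
\end{proof}

To see why this helps, write the exponents as long strings of digits, and send each digit of each $e_i$ to $e'_i$ or $e''_i$ by a fair coin.
For $j\ne i$, about a quarter of the digit positions then occur in neither $e'_i$ nor $e''_j$.
So terms of size $m$ are replaced by terms of size about $m^{3/4}$.
In later rounds the digit patterns of different terms are correlated, and the splitting needs more care.

\subsection{Routing a digit}

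We index the terms produced by repeated use of Lemma~\ref{lem:super}.
Let $\bot$ be a symbol smaller than every index.
Define ordered sets by $J_1:=[k]$ and
\[
J_{s+1}:=\{(i,j):i\in J_s,\ j\in J_s\cup\{\bot\},\ j<i\},
\]
with the lexicographic order.
The index $(i,\bot)$ stands for the term $(s+1,e'_i)$, and $(i,j)$ with $j\ne\bot$ stands for $(h_j,e'_i+e''_j)$.
Since $|J_{s+1}|\le|J_s|^2$, we have $|J_H|\le k^{2^{H-1}}$.

Write $\lf(i,j):=i$, $\rt(i,j):=j$ and $\rt(\bot):=\bot$.
For $v\in J_{s+1}$ and $u\in J_{s+1}\cup\{\bot\}$,
\begin{equation}\label{eq:order}
u<v\quad\Longrightarrow\quad\rt(u)<\lf(v) .
\end{equation}
This is clear for $u=\bot$, and otherwise $\rt(u)<\lf(u)\le\lf(v)$.

A \emph{routing} is a sequence of sets $X_s\subseteq J_s$, with $X_1=J_1$, together with partitions $X_s=\cL_s\sqcup\cR_s$ such that
\[
X_{s+1}=\{v\in J_{s+1}:\lf(v)\in\cL_s\text{ or }\rt(v)\in\cR_s\} .
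\]
It follows one digit position: $X_s$ is the set of terms in which that position may occur, and the partition says whether it is sent to $e'$ or to $e''$.
A random subset of $J_s$ has \emph{density at most $\sigma$} if it contains each element with probability at most $\sigma$.

\begin{lemma}\label{lem:phase}
Suppose that the last set of a random routing has density at most $\sigma$.
For every integer $T\ge1$, the routing can be extended by $T$ steps so that its last set has density at most $\frac34\sigma+\frac1{4T}$.
\end{lemma}

\begin{proof}
Renumber the levels so that the given set is $X_0\subseteq J_0$.
Independently of $X_0$, draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and then draw a uniformly random subset $C\subseteq J_\tau$.

For $s<\tau$, let $\cR_s:=X_s$ and $\cL_s:=\emptyset$.
Then $X_s=\{v:\rt^s(v)\in X_0\}$ for all $s\le\tau$, where powers denote iteration.
For $\tau\le s\le T$, let
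\[
\cR_s:=\{v\in J_s:\rt^s(v)\in X_0\text{ and }\rt^{s-\tau}(v)\in C\},\qquad\cL_s:=X_s\setminus\cR_s .
\]
(The partition at level $T$ is used only for the analysis.)
Clearly $\cR_\tau\subseteq X_\tau$.
For $s>\tau$, we have $v\in\cR_s$ if and only if $\rt(v)\in\cR_{s-1}$.
Hence $\cR_s\subseteq X_s$, and $v\in\cL_s$ implies $\lf(v)\in\cL_{s-1}$.

Fix $v\in J_T$.
By independence, $\Pr[v\in\cR_T]\le\sigma/2$.
To bound $\Pr[v\in\cL_T]$, let $v_s:=\lf^{T-s}(v)\in J_s$ and
\[
A:=\{s\in\{0,\dots,T\}:\rt^s(v_s)\in X_0\} .
\]
The set $A$ is determined by $X_0$.
Suppose that $v\in\cL_T$.
Then $v_s\in\cL_s$ for all $s\in\{\tau,\dots,T\}$.
It follows that $\tau\in A$, and that
\begin{equation}\label{eq:avoid}
\rt^{s-\tau}(v_s)\notin C\qquad\text{for every }s\in A\text{ with }s\ge\tau .
\end{equation}
None of the indices in \eqref{eq:avoid} is $\bot$, since $\bot\notin X_0$.
For $s=\tau$ the index is $v_\tau$.
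For $s>\tau$, start from $\rt(v_s)<\lf(v_s)=v_{s-1}$ and apply \eqref{eq:order} a total of $s-\tau-1$ times, to get $\rt^{s-\tau}(v_s)<v_\tau$.
So unless $\tau=\max A$, condition \eqref{eq:avoid} requires $C$ to miss two distinct elements of $J_\tau$.

Given $X_0$ and $\tau$, the probability of $v\in\cL_T$ is therefore zero if $\tau\notin A$, at most $1/2$ if $\tau=\max A$, and at most $1/4$ otherwise.
Since $\tau$ is independent of $A$,
\[
\Pr[v\in\cL_T]\le\tfrac14\Pr[\tau\in A]+\tfrac14\Pr[\tau=\max A]\le\frac\sigma4+\frac1{4T} .
\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:routing}
For every $H\ge1$, there is a random routing in which $X_H$ has density at most $24/H$.
\end{lemma}

\begin{proof}
Let $\sigma_i:=(7/8)^i$.
Phase $i=0,1,\dots$ applies Lemma~\ref{lem:phase} with $T=\lceil2/\sigma_i\rceil\le3/\sigma_i$, which lowers the density bound from $\sigma_i$ to $\sigma_{i+1}$.
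The first $i$ phases take at most $21/\sigma_i$ steps in total.
Run as many complete phases as fit in $H-1$ steps, say $i$ of them.
In the remaining steps take $\cR_s=X_s$, which preserves the density bound.
Since $i+1$ phases do not fit, $21/\sigma_{i+1}\ge H$.
Hence $\sigma_i=\frac87\sigma_{i+1}\le24/H$.
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $N:=k^{2^{H-1}}$, $g:=\lceil2H\ln(2N)\rceil$ and $b:=\lceil m^{1/g}\rceil$.
For each digit position $c\in[g]$, draw an independent routing $(X^c_s,\cL^c_s,\cR^c_s)_s$ from Lemma~\ref{lem:routing}.
For $v\in J_H$, let $n_v$ be the number of positions $c$ with $v\in X^c_H$.
This is a sum of independent indicators with mean at most $\mu:=24g/H$.
By the Chernoff bound,
\[
\Pr\bigl[n_v\ge\tfrac54\mu\bigr]\le\exp(-\mu/48)\le\frac1{2N} .
\]
So we can fix routings with $n_v\le30g/H$ for all $v\in J_H$.

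We now construct, for each $s\le H$, a sufficient family indexed by $J_s$ that uses heads $1,\dots,s$.
Its exponents will have the form
\[
e_v=\sum_{c\,:\,v\in X^c_s}\xi_{v,c}\,b^{c-1},\qquad\xi_{v,c}\colon\Omega\to\{0,1,\dots,2^{s-1}(b-1)\} .
\]
For $s=1$, take the terms $(1,x_\pi-1)$ for $\pi\in[k]$, and let $\xi_{\pi,c}$ be the base-$b$ digits of $x_\pi-1$.
This family is sufficient, with $a_1\equiv1$.
To pass from $s$ to $s+1$, let $e'_v$ collect the positions $c$ with $v\in\cL^c_s$, let $e''_v$ collect those with $v\in\cR^c_s$, and apply Lemma~\ref{lem:super}.
By the definition of a routing, position $c$ occurs in a new exponent exactly when its index lies in $X^c_{s+1}$.
Each new coefficient is a sum of at most two old ones.
So the form is preserved.

At level $H$, since $b\le2m^{1/g}$, the term indexed by $v$ has size at most
\[
(2^{H-1}b)^{n_v}\le(2^Hm^{1/g})^{30g/H}=2^{30g}m^{30/H} .
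\]
There are at most $N$ terms.
Lemma~\ref{lem:realize} gives a layer with $d\le1+N2^{30g}m^{30/H}$, and $N2^{30g}=(2N)^{O(H)}=k^{O(H2^H)}$.
\end{proof}

\section{Discussion}

Our results charge for the precision of the values and for nothing else.
The constructions rely on this, since they use logits of very high precision and classifiers with very small margins.
They show how far lower bounds can go in this model, and we do not claim that training finds them.
They also show that a lower bound on $d$ whose exponent does not decay with $H$ needs a further assumption, such as the bounded weights of~\cite{yu}.

Theorem~\ref{thm:lb} requires the list length to exceed the oscillation.
For ReLU networks of fixed depth and polynomial width, lists of polynomial length suffice.
For deeper networks, the required length is exponential in the depth.
We do not know whether deep networks of polylogarithmic size can avoid the bound on lists of polynomial length.

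When $k$ is much larger than $H$, we have determined the exponent of $m$ only up to a constant factor, and the factor $k^{O(H2^H)}$ may be far from optimal.
If it can be replaced by a fixed polynomial in $k$ and $H$, then $O(\log m)$ heads support any number $k$ of tasks in dimension polynomial in $k\log m$.
Finally, Lemma~\ref{lem:lin} uses many identical copies of a token, so extending the lower bounds to positional embeddings would need a different argument.

\begin{thebibliography}{99}

\bibitem{awerbuch} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem{bkp} I.~B\'ar\'any, M.~Katchalski, and J.~Pach. Quantitative Helly-type theorems. \emph{Proceedings of the American Mathematical Society}, 86(1), 1982.

\bibitem{bini} D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17, 1980.

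\bibitem{bert} J.~Devlin, M.-W.~Chang, K.~Lee, and K.~Toutanova. BERT: Pre-training of deep bidirectional transformers for language understanding. In \emph{NAACL}, 2019.

\bibitem{order} J.~van Doornmalen, A.~Kozachinskiy, C.~Mathwieser, T.~Steifer, F.~Urrutia, J.~Verschae, and P.~A.~Wa{\l}\k{e}ga. Transformer heads looking for order. arXiv:2609.25588, 2026.

\bibitem{es} P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Mathematica}, 2, 1935.

\bibitem{hsu} D.~Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

\bibitem{hsuxu} D.~Hsu and M.~Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

\bibitem{ksw} A.~Kozachinskiy, T.~Steifer, and P.~Wa{\l}\k{e}ga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.

\bibitem{rajaraman} R.~Rajaraman, R.~Sundaram, and A.~Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

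\bibitem{steifer} T.~Steifer and B.~Naskr\k{e}cki. $h+1$ heads express more than $h$ heads. Manuscript, 2026. Cited in~\cite{order}.

\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{tesfaye} A.~Tesfaye, Z.~Kujawa, R.~Rajaraman, and R.~Sundaram. Two (narrow) heads are better than (an arbitrarily wide) one. In \emph{ICLR}, 2026.

\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem{wagstaff} E.~Wagstaff, F.~B.~Fuchs, M.~Engelcke, I.~Posner, and M.~Osborne. On the limitations of representing functions on sets. In \emph{ICML}, 2019.

\bibitem{wilkie} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society}, 9(4), 1996.

\bibitem{infoflow} P.~Yu, H.~Jiang, Z.~Bao, and Q.~Li. InfoFlow: A framework for multi-layer transformer analysis. arXiv:2605.17930, 2026.

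\bibitem{yu} P.~Yu, H.~Jiang, Z.~Bao, R.~Yu, and Q.~Li. The effect of attention head count on transformer approximation. In \emph{ICLR}, 2026. arXiv:2510.06662.

\end{thebibliography}

\appendix

\section{Oscillation of standard classifiers}\label{app:osc}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Fix a curve $\gamma=P/Q$ of degree $H$ and two labels $t,t'$.
If a continuous function on an interval vanishes identically or has at most $Z$ zeros, then its sign changes at most $2Z$ times.

(1) The function $Q^D\cdot(g_t-g_{t'})\circ\gamma$ is a polynomial of degree at most $DH$.

(2) We count pieces layer by layer, as in~\cite{telgarsky}.
Suppose that on some interval every input to a hidden layer is a polynomial of degree at most $H$ divided by $Q$.
The same is then true of the $w$ pre-activations.
Cut the interval at the zeros of those that do not vanish identically.
This gives at most $wH+1$ intervals, on each of which the outputs of the layer again have this form.
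After $c$ layers there are at most $(wH+1)^c$ intervals.
Comparing two scores splits each into at most $2H+1$ parts.

(3) For $H=1$, we can write $\gamma=z_0+\psi z_1$, where $z_0,z_1$ are fixed vectors and $\psi$ is a monotone scalar function.
Up to a positive factor, $(g_t-g_{t'})(z_0+\psi z_1)$ is a linear combination of $s$ real exponential functions of $\psi$.
By Rolle's theorem and induction, it vanishes identically or has at most $s-1$ zeros.

(4) The sets on which $g_t\circ\gamma>g_{t'}\circ\gamma$ form a family of subsets of $\R$, parameterized by the weights and by the coefficients and domain of $\gamma$.
This family is definable in the real exponential field, which is o-minimal~\cite{wilkie}.
Its members therefore have a uniformly bounded number of connected components.
\end{proof}

\section{Constructions in which the query does not attend to itself}\label{app:noself}

The following proposition shows that the exponent remains $\Theta(1/H)$ when every $\alpha^{(h)}_\#$ is zero, provided that non-linear classifiers of small oscillation are allowed and the precision may be logarithmic in $m$.

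\begin{proposition}
Under the hypothesis of Lemma~\ref{lem:realize}, $\MAX(k,m,n)$ is solved by classifiers of oscillation $O(H^2)$ and a $(2H+1)$-head layer in which the query token has weight zero.
The values have dimension $\max\{d,k+H\}$ and entries in $\{0,\dots,m^k\}$.
\end{proposition}

\begin{proof}
Take $a_h$, $w_h$ and $\theta_{\pi,h}$ as in \eqref{eq:y}.
Since the inequalities there are strict, we may perturb each $a_h$ to make it injective.
Let $\rho_h(x)\in[m^k]$ be the rank of $a_h(x)$ among the values of $a_h$, in increasing order.
For each $h$, use one head with weights $a_h$ and values $(w_h,\rho_h)$, and one with weights $1+a_h$ and values $\rho_h$.
The last head has uniform weights and values $(x,\rho_1(x),\dots,\rho_H(x))$.

Fix an input and an index $h$, and let $A_h:=\sum_ja_h(x^j)$.
The output of the layer contains the averages $\mu_0,\mu_1,\mu_2$ of $\rho_h$ under the weights $1$, $1+a_h$ and $a_h$, respectively.
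They satisfy $(n+A_h)\mu_1=n\mu_0+A_h\mu_2$.

If all tokens are equal, then $\mu_1=\mu_2$, and the answers are coordinates of the last head's output.
Otherwise, Chebyshev's sum inequality is strict and gives $\mu_0<\mu_2$.
Then $\mu_1<\mu_2$ and $A_h=n(\mu_1-\mu_0)/(\mu_2-\mu_1)$.
Multiplying the output of the head with weights $a_h$ by $A_h$ recovers $\sum_ja_h(x^j)w_h(x^j)$.
So $Y_\pi$ is a rational function of the layer's output, of degree at most $H+1$, and we use the scores \eqref{eq:score}.

The classifier chooses between the two cases by testing whether the product over $h$ of $\mu_2-\mu_1$ vanishes.
Each comparison of two scores is thus determined by the signs of a constant number of polynomials of degree $O(H)$.
Along a curve of degree $2H+1$, these signs change $O(H^2)$ times.
\end{proof}

\end{document}
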